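# On the asymptotic expansion of the empirical process of nonlinear systems driven by long-memory moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n=\sum_{j\ge0}a_j\varepsilon_{n-j}$ be an invertible moving average whose coefficients vary smoothly with index $-\beta$, $\beta\in(1/2,1)$. The iid innovations have a smooth positive density and a moment of order $\alpha>2/\beta$. Let $Z_n=H(Z_{n-1},X_n)$, where $H$ is measurable and satisfies a pathwise drift condition and the usual minorization condition for iid input. Neither continuity nor contraction is assumed. Write $F_u$ for the stationary distribution function of a real statistic $T(Z_n)$ when a small constant $u$ is added to the input. With $p=\lfloor(2\beta-1)^{-1}\rfloor$ and the multilinear forms $Y_{N,r}$ of Ho and Hsing, it is shown that almost surely, uniformly in $x$,
$$\sum_{n=1}^N I(T(Z_n)\le x)=\sum_{r=0}^p\frac{\partial^rF_u(x)}{\partial u^r}\Big|_{u=0}Y_{N,r}+o(N^{1/2}\log^3N).$$
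The stationary law has $r$ derivatives in $u$, in total variation, whenever $r<(\alpha\beta-1)/(\beta-1/2)$, and this threshold is sharp. Applications include threshold autoregressions, GARCH recursions, queues and eigenvalue counts of random Jacobi matrices.

*Key words and phrases.* Asymptotic expansion, empirical process, long-range dependence, noncentral limit theorem, nonlinear time series, response function.

## 1. Introduction

Consider the moving average
$$X_n=\sum_{j\ge0}a_j\varepsilon_{n-j},\tag{1.1}$$
built from iid innovations of mean 0 and variance 1 and from coefficients that vary regularly with index $-\beta$, $1/2<\beta<1$. Use it as the input of a recursion
$$Z_n=H(Z_{n-1},X_n),\tag{1.2}$$
where $H$ is measurable and the state space is a standard Borel space. This paper expands the empirical process of $\{Z_n\}$ down to a remainder of the size found under independence, up to logarithms. Section 2 contains the assumptions, the main theorems and a heuristic account of them. Sections 3–5 give limit laws, examples and a representation of sample quantiles. The proofs are collected in Section 6.

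When $H(z,x)$ does not depend on $z$, the theory is well developed. For Gaussian input it rests on Hermite expansions; see Dobrushin and Major (1979), Taqqu (1979), Breuer and Major (1983) and Dehling and Taqqu (1989). For non-Gaussian input, Surgailis (1983) and Avram and Taqqu (1987) treated entire functions and polynomials. Ho and Hsing (1996) then expanded the empirical process of $\{X_n\}$ in multilinear forms of the innovations. Their method was carried further by Ho and Hsing (1997), Koul and Surgailis (1997) and Wu (2003), who reached a remainder of order $N^{1/2}$.

Often, however, one observes a reservoir level, a queue length or a volatility that is driven by such an input. Ergodicity under Gaussian noise with memory was studied by coupling in Hairer (2005) and, in discrete time, in Varvenne (2019). Pagès and Panloup (2026) give rates for occupation measures of Gaussian-driven equations. We know of no expansion of the Ho–Hsing type for a general recursion with non-Gaussian long-memory input. The process $\{Z_n\}$ is neither linear nor Markov, and Gaussian calculus is unavailable. It need not even be a function of the innovations, so the dependence measures of Wu (2005) need not be defined.

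Our starting point is Section 4 of Ho and Hsing (1996), where the $r$th coefficient in the expansion of $\sum K(X_n)$ is written as the $r$th derivative of $u\mapsto EK(X_n+u)$. This makes sense for a dynamical system: add a constant to the input, wait for equilibrium, and differentiate the equilibrium law. For Markov dynamics the first such derivative is called the linear response [see Hairer and Majda (2010)]. We show that, under drift and minorization conditions, these derivatives are the coefficients of the expansion to all orders. Thus the fluctuations of a stable system above the scale $N^{1/2}$ depend on its dynamics only through its equilibrium response.

## 2. Main results

Put $\delta=\beta-1/2$ and $p=\lfloor1/(2\delta)\rfloor\ge1$. Let $\nabla a_j=a_j-a_{j-1}$, and let $H^q(z;x)$ be the state reached from $z$ with inputs $x=(x_1,\dots,x_q)$. The following conditions are in force throughout.

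**(A1)** $\nabla^ka_j=O(j^{-k}a_j)$ for every $k\ge1$, and $a(\omega)=\sum a_j\omega^j$ has no zero in $\{|\omega|\le1,\ \omega\ne1\}$.

**(A2)** $E|\varepsilon_0|^\alpha<\infty$ for some $\alpha>2/\beta$. The density $g$ of $\varepsilon_0$ is positive and has integrable derivatives of all orders.

**(A3)** There are a finite measurable $V\ge0$ and a Lipschitz function $\phi$ with $E\phi(X_0)<0$ such that $V(H(z,x))\le(V(z)+\phi(x))^+$ for all $z,x$.

**(A4)** There are $q\ge1$, $c_0>0$ and a probability measure $\nu_*$ such that the law of $H^q(z;\mathbf G)$ dominates $c_0\nu_*$ whenever $V(z)=0$. Here $\mathbf G$ is standard normal in $\mathbb R^q$.

Let $\mathcal F_n=\sigma(Z_t,\varepsilon_t:t\le n)$. A *stationary solution* is a two-sided solution, possibly on an enlarged probability space, such that $(Z_n,\varepsilon_n)$ is stationary and $(\varepsilon_t)_{t>n}$ is independent of $\mathcal F_n$. We write $\|\cdot\|$ for the total variation norm.

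**Theorem 2.1.** *(a) There is $\eta>0$ such that, for $|u|\le\eta$, the recursion $Z_n=H(Z_{n-1},X_n+u)$ has a stationary solution, unique in law. Its marginal law $\nu_u$ is $r$ times continuously differentiable in $u$, in total variation, for every $r<(\alpha\beta-1)/\delta$. This range includes $r=p+1$.*

*(b) For every $\beta$ and $\alpha_0>2/\beta$ there is an example, satisfying (A1)–(A4) for all $\alpha\in(2/\beta,\alpha_0)$, in which $\nu_u$ is not $C^r$ near 0 for any $r>(\alpha_0\beta-1)/\delta$.*

Let $\nu^{(r)}$ be the $r$th derivative at $u=0$, and $\nu=\nu_0$. Define $\chi_{0,j}(n)=1$ and
$$\chi_{r,j}(n)=\sum_{j\le j_1<\dots<j_r}\prod_{s=1}^ra_{j_s}\varepsilon_{n-j_s},\qquad Y_{N,r}=\sum_{n=1}^N\chi_{r,0}(n),$$
$$S_N(K)=\sum_{n=1}^NK(Z_n)-\sum_{r=0}^p\nu^{(r)}(K)\,Y_{N,r}.$$
From now on $\{Z_n\}$ is either the stationary solution of (1.2) or the solution started from a fixed state $Z_0$.

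**Theorem 2.2.** *There is $C<\infty$ such that $ES_N(K)^2\le CN$ for all $N$ and all measurable $K$ with $|K|\le1$. For the stationary solution, $N^{-1/2}S_N(K)$ converges in distribution to a centered, possibly degenerate, normal law.*

For a real measurable function $T$ of the state, let $S_N(x)=S_N(I(T\le x))$ and $F^{[r]}(x)=\nu^{(r)}(T\le x)$, with $F=F^{[0]}$.

**Theorem 2.3.** *For $N\ge2$,*
$$E\max_{n\le N}\sup_x|S_n(x)|^2\le CN\log^4N.$$
*Consequently $\sup_x|S_N(x)|=o(N^{1/2}\log^3N)$ a.s.*

**Remark 2.1.** Condition (A1) holds for causal invertible fractional ARIMA processes with $d=1-\beta$. Condition (A4) concerns only the Markov chain obtained from iid normal input. It says that $\{V=0\}$ is a small set in the sense of Meyn and Tweedie (1993). If that chain is uniformly ergodic, (A3) and (A4) hold with $V=0$ and $\phi=-1$.

**Remark 2.2.** For $H(z,x)=x$ and $T(z)=z$ we have $F^{[r]}=(-1)^rF^{(r)}$, which gives the Ho–Hsing expansion. In that case (A1) and (A2) ask more of the coefficients and of the density than they did, and less of the moments, since $2/\beta<4$.

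**Remark 2.3.** The exponent $2/\beta$ cannot be lowered in general. For tail index $\alpha_0\in(2,2/\beta)$, Surgailis (2004) found stable limits of order $N^{1/(\alpha_0\beta)}$ already when $H(z,x)=x$. Nor can positivity of $g$ simply be omitted. Bounded innovations make $X_n-X_{n-1}$ bounded, so a system that resets a bit only after a larger increment has several stationary solutions.

**Remark 2.4.** Put $\sigma_{N,r}^2=\operatorname{Var}Y_{N,r}$. If $2r\delta<1$, then $\sigma_{N,r}$ is regularly varying with index $1-r\delta$, and $Y_{N,r}/\sigma_{N,r}\to_d\Xi_r$. Here $\Xi_r$ is the standardized Hermite variable of order $r$, normal for $r=1$ only. See Surgailis (1983) and Ho and Hsing (1996), Remark 2.2.

Here is the heuristic reason for the expansion. The innovations up to time $n-j$ contribute to the input a path that is nearly constant around time $n$, with value $\chi_{1,j}(n)$. If the system forgets its earlier states, the conditional law of $Z_n$ given $\mathcal F_{n-j}$ is a function of this one number. Taylor's formula then produces the terms $\nu^{(r)}\chi_{r,j}(n)$.

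The main difficulty is to prove the forgetting. An attempt to merge two trajectories changes some innovations, and the change affects the input for a long time. We use only changes $y$ whose first few moments $\sum s^iy_s$ vanish, so that their effect dies out quickly. We also average over many times at which the attempt could be made, an idea borrowed from the derivative formula of Elworthy and Li (1994). Together these devices improve a given polynomial rate of forgetting by a fixed power, up to the limit set by the tails, and the argument can be iterated.

## 3. Partial sums, the Kolmogorov–Smirnov statistic and prediction

Let $F_N$ be the empirical distribution function of $T(Z_1),\dots,T(Z_N)$.

**Corollary 3.1.** *Let $1\le k<1/(2\delta)$. For $\lambda<\delta\wedge(1/2-k\delta)$,*
$$\sup_x\Big|NF_N(x)-\sum_{r=0}^kF^{[r]}(x)Y_{N,r}\Big|=o(N^{-\lambda}\sigma_{N,k})\quad\text{a.s.}\tag{3.1}$$
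*In particular,*
$$N\sigma_{N,1}^{-1}\sup_x|F_N(x)-F(x)|\to_d|\Xi_1|\sup_x|F^{[1]}(x)|.$$
*If $K$ is bounded and measurable and $\nu^{(r)}(K)=0$ for $1\le r<k$, then*
$$\sigma_{N,k}^{-1}\sum_{n=1}^N\big(K(Z_n)-\nu(K)\big)\to_d\nu^{(k)}(K)\,\Xi_k.$$

If $\nu^{(r)}(K)=0$ for all $1\le r\le p$, Theorem 2.2 is instead an ordinary central limit theorem for the stationary solution.

These results rest on an expansion of the predictive distribution.

**Theorem 3.2.** *There are $C,c>0$ such that, for $1\le j\le n$,*
$$E\Big\|\mathcal L(Z_n\mid\mathcal F_{n-j})-\sum_{r=0}^p\chi_{r,j}(n)\,\nu^{(r)}\Big\|^2\le Cj^{-1-c}.\tag{3.2}$$

Since $\chi_{1,j}(n)$ is asymptotically normal, it follows that
$$E\|\mathcal L(Z_j\mid\mathcal F_0)-\nu\|=\big(E|\Xi_1|\,\|\nu^{(1)}\|+o(1)\big)\Big(\sum_{l\ge j}a_l^2\Big)^{1/2}.$$

## 4. Autoregressions, queues and random Jacobi matrices

We check (A3) and (A4) for several models.

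*Nonlinear autoregression.* Let $Z_n=(U_n,\dots,U_{n-k+1})$ and
$$U_n=h(Z_{n-1})+v(Z_{n-1})X_n.\tag{4.1}$$
Assume that $h$ and $v$ are measurable, that $v$ lies between two positive constants, and that $|h(z)|\le t^k\max_i|z_i|+C$ for some $t\in(0,1)$. On a bounded set, $h$ may jump or expand distances. In the norm $|z|_*=\max_it^{i-1}|z_i|$ we have $|H(z,x)|_*\le t|z|_*+C(1+|x|)$. So (A3) holds for large $R$ with
$$V(z)=\log^+(|z|_*/R),\qquad\phi(x)=\log\big(t+C(1+|x|)/R\big).$$
Under normal input, the $k$-step density from $\{V=0\}$ is bounded below on the unit cube. This gives (A4).

*GARCH volatility.* Let $Z_n=b_0+(b_1X_n^2+b_2)Z_{n-1}$ on $[b_0,\infty)$, with all $b_i>0$. The usual stationarity condition $E\log(b_1X_0^2+b_2)<0$ suffices. Take $q=1$, $V(z)=\log^+(z/R)$ and $\phi(x)=\log(b_1x^2+b_2+b_0/R)$ with $R$ large.

*Queues.* Let $Z_n=(Z_{n-1}+\phi(X_n))^+$ with $\phi$ Lipschitz and $E\phi(X_0)<0$. Take $V(z)=z$. Condition (A4) is trivial because $\{V=0\}$ is one point. When $\phi(x)=x-b$, the coefficients are, up to sign, the derivatives of the steady-state distribution in the spare capacity $b$.

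*Expanding maps.* Let $Z_n=2Z_{n-1}+X_n$ modulo 1, and take $V=0$. For every $u$, the stationary $Z_n$ is uniform and independent of the entire input. All coefficients with $r\ge1$ vanish, so bounded functions obey the central limit theorem at rate $N^{1/2}$ for every $\beta$.

The last application extends the Ho–Hsing formula without changing its form. Let $\mathcal N_N(x)$ be the number of eigenvalues not exceeding $x$ of the symmetric tridiagonal matrix with diagonal $X_1,\dots,X_N$ and constant off-diagonal entries $b$. For $b=0$ this is $\sum I(X_n\le x)$.

**Theorem 4.1.** *Assume (A1) and (A2). For each $x$, $\mathcal N_N(x)/N$ converges a.s. to a constant $\mathcal N(x)$. The function $\mathcal N$ is $C^r$ for $r<(\alpha\beta-1)/\delta$, and for each fixed $x$,*
$$E\Big|\mathcal N_N(x)-\sum_{r=0}^p(-1)^r\mathcal N^{(r)}(x)Y_{N,r}\Big|^2=O(N).$$

For iid diagonals, see Simon and Taylor (1985) on the smoothness of $\mathcal N$ and Reznikova (1980) on the fluctuations.

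## 5. Sample quantiles

Let $Q$ and $Q_N$ be the quantile functions of $F$ and $F_N$, and put $\bar X_N=Y_{N,1}/N$.

**Theorem 5.1.** *Let $0<y_0<y_1<1$. Suppose that, on a neighborhood of $[Q(y_0),Q(y_1)]$, $F$ has a positive Lipschitz density $f$ and $F^{[1]}$ is Lipschitz. Then, for $0<\lambda<2\delta\wedge1/2$,*
$$\sup_{y_0\le y\le y_1}\Big|Q_N(y)-Q(y)+\frac{F^{[1]}(Q(y))}{f(Q(y))}\bar X_N\Big|=o(N^{-\lambda})\quad\text{a.s.}$$
*The hypotheses hold for $T(Z_n)=U_n$ in (4.1) when $v=1$.*

Ho and Hsing noticed that their first-order term does not depend on $y$. In their setting a constant input moves all quantiles by the same amount. In a nonlinear system each quantile has its own sensitivity $-F^{[1]}/f$.

## 6. Proofs

Constants $C,c>0$ may change from line to line, and $\zeta>0$ denotes an arbitrarily small exponent. We write $\|\cdot\|_2$ for the $L^2$ norm, $|\cdot|_1$ and $|\cdot|_2$ for sequence norms, and $*$ for convolution.

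We may assume $\phi\ge-b$ for some $b>0$. Put $E\phi(X_0)=-2\theta$ and $\bar\phi=\phi+2\theta$. Let $C_\phi$ be a Lipschitz constant of $\phi$, and choose $\eta\in(0,1]$ with $C_\phi\eta\le\theta$. Then
$$\phi(x+m)\le\bar\phi(x)-\theta+C_\phi(|m|-\eta)^+.\tag{6.1}$$
Fix any $A_0\in(1,\alpha\beta-1)$, and then $\gamma\in(3/2-\beta,1)$ with $\alpha(1-\gamma)<\alpha\beta-1-A_0$.

We use the Landau–Kolmogorov inequality in the following form. Let $f$ be a Banach-valued $C^s$ function on a fixed compact interval, and let $\rho\le1\le D$. Then, for $r<s$,
$$\sup\|f\|\le C\rho,\quad\sup\|f^{(s)}\|\le CD^s\quad\Longrightarrow\quad\sup\|f^{(r)}\|\le C'\rho^{1-r/s}D^r.\tag{6.2}$$

**Lemma 6.1.** *Let $\pi(\omega)=1/a(\omega)=\sum\pi_j\omega^j$. Convolution with $\pi$ is bounded on $\ell^2$, and*
$$\sum_{j\ge\ell}\pi_j^2\le C\ell^{-2\delta+\zeta},\qquad\sum_{j<\ell}(\pi_0+\dots+\pi_j)^2\le C\ell^{2\delta+\zeta}.$$

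*Proof.* Since $\nabla a$ is summable, $a$ is continuous on the closed disc except at 1. Let $\omega=e^{-w}$ with $\operatorname{Re}w\ge0$, $w\to0$ and $n=\lfloor1/|w|\rfloor$. Fix a small $t>0$. The terms of $a(\omega)$ with $j\le tn$ contribute $O(t^{1-\beta})na_n$. Those with $j>n/t$ contribute $O(t^\beta)na_n$, by summation by parts. The others contribute
$$na_n\Big\{\int_t^{1/t}x^{-\beta}e^{-xw/|w|}\,dx+o(1)\Big\}.$$
Letting $t\to0$ shows that $|a(\omega)|\sim\Gamma(1-\beta)na_n$. With (A1), this gives $|\pi(\omega)|\le C|1-\omega|^{1-\beta-\zeta}$ on the disc. In particular $\pi$ is bounded.

Let $\rho=1-1/\ell$, $\ell\ge2$. Parseval's identity for $\pi(\omega)/(1-\omega)$ on $|\omega|=\rho$ gives the second bound. For the first, $|\pi(\omega)-\pi(\rho\omega)|\le C|a(\omega)-a(\rho\omega)|$, so
$$\sum\pi_j^2(1-\rho^j)^2\le C\sum a_j^2(1-\rho^j)^2\le C\ell^{-2\delta+\zeta}.\qquad\square$$

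**Lemma 6.2.** *The Fisher information $I=\int g'^2/g$ is finite. For $y\in\mathbb R^n$, the law of $(\varepsilon_1,\dots,\varepsilon_n)+ty$ is $C^\infty$ in $t$ in total variation. Its $r$th derivative has norm at most $C_r|y|_2^r$, with $C_r$ independent of $n$.*

*Proof.* If $|g'(x)|>2g(x)$, Taylor's formula for $g(x-2g(x)/g'(x))\ge0$ gives
$$g'(x)^2\le2g(x)\sup_{|x'-x|\le1}|g''(x')|.$$
The supremum is integrable in $x$ because $g''$ and $g'''$ are. At all other points $g'^2/g\le4g$. So $I<\infty$.

The $r$th derivative of $\prod g(e_s-ty_s)$ is a translate of
$$(-1)^rr!\sum_{k_1+\dots+k_n=r}\ \prod_sy_s^{k_s}g^{(k_s)}(e_s)/k_s!.$$
Group the multi-indices by the positions and values of their entries $k_s\ge2$, and let $i$ be the sum of those entries. Within a group, the remaining coordinates contribute $\prod g(e_s)$ times the elementary symmetric function of degree $r-i$ in the variables $y_sg'(e_s)/g(e_s)$. These variables are independent and centered, so this factor has $L^1$ norm at most $(I|y|_2^2)^{(r-i)/2}$. The coordinates with $k_s\ge2$ contribute at most $C\prod|y_s|^{k_s}$. As $\sum|y_s|^k\le|y|_2^k$ for $k\ge2$, these products sum to at most $C|y|_2^i$. $\square$

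For $e=(e_1,e_2,\dots)$ put $\xi=a*e$, that is, $\xi_t=\sum_{s=1}^ta_{t-s}e_s$. Let $\Omega_n(B)$ be the set of $e$ such that, for all $0\le s<t\le n$, each of
$$\sum_{s<i\le t}\bar\phi(\xi_i),\qquad\sum_{s<i\le t}\big(|\xi_i|+|e_i|-1-\|X_0\|_2\big),\qquad\sum_{s<i\le n}\Big|\sum_{l=1}^sa_{i-l}e_l\Big|\tag{6.3}$$
is at most $Bn^\gamma$. Adding $y$ to $e$ changes these sums by at most
$$Cn^{1/2}|y|_2\sum_{j\le n}|a_j|\le C|y|_2n^\gamma.\tag{6.4}$$

**Lemma 6.3.** *Let $\mu_t=\sum_sa_{t-s}\varepsilon_s$, the sum being over any fixed set of nonpositive integers $s$. Outside an event of probability $Cn^{-A_0}$,*
$$(\varepsilon_1,\varepsilon_2,\dots)\in\Omega_n(1),\qquad\sum_{t=1}^n|\mu_t|\le n^\gamma,\qquad\max_{n/2<t\le n}|\mu_t|\le\eta/2.$$

*Proof.* Let $f_1,\dots,f_M$ be $c_s$-Lipschitz in each $\varepsilon_s$, and let $y^2\ge\sum c_s^2$. Replace $\varepsilon_s$ by 0 when $c_s|\varepsilon_s|>y$. This changes each mean by at most $\sum c_s^2/y\le y$. After the replacement, the Doob martingale of $f_i$ has increments bounded by $2y$ and total conditional variance at most $y^2$. The Bernstein inequality for martingales [Freedman (1975)] gives
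$$P\{\max_i|f_i-Ef_i|>ty\}\le Cy^{-\alpha}\sum c_s^\alpha+CMe^{-t/C}.$$

The sums (6.3) and $\sum|\mu_t|$ have means at most $Cn^{1-\delta+\zeta}=o(n^\gamma)$. For them we can take $c_s=C\sum_{t=1\vee s}^n|a_{t-s}|$, so that $\sum c_s^k\le Cn^{1+k(1-\beta)+\zeta}$ for $k=2,\alpha$. Use $y=n^{\gamma-\zeta}$ and $t=\log^2n$.

For the maximum take $c_s=\max_{n/2<t\le n}|a_{t-s}|$. Then $\sum c_s^k\le Cn^{1-k\beta+\zeta}$, and we use $y=n^{-\zeta}$ with the same $t$. $\square$

For a state $z$ and a deterministic sequence $m=(m_t)_{t\ge1}$, consider
$$Z_0=z,\qquad Z_t=H(Z_{t-1},\xi_t+m_t),$$
with $e=(\varepsilon_1,\varepsilon_2,\dots)$. Let $P_n(z,m)$ be the joint law of $Z_n$ and the later inputs $(\xi_t+m_t)_{t>n}$. Given $e_1,\dots,e_s$, this law becomes $P_{n-s}(Z_s,m^s)$, where
$$m^s_t=m_{s+t}+\sum_{l=1}^sa_{s+t-l}e_l.$$
Let $\mathcal T_n(B)$ be the set of pairs $(z,m)$ with
$$V(z)+\sum_{t\le n}(|m_t|-\eta)^+\le Bn^\gamma.$$
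By (A3), $V(Z_t)\le V(z)+\max_{0\le s\le t}\sum_{s<i\le t}\phi(\xi_i+m_i)$. Hence (6.1) and (6.3) give
$$(z,m)\in\mathcal T_n(B),\quad e\in\Omega_n(B),\quad s\le3n/4\quad\Longrightarrow\quad(Z_s,m^s)\in\mathcal T_{n-s}(CB).\tag{6.5}$$

The next lemma is the core of the proof.

**Lemma 6.4.** *For every $B$ there is $C$ such that, if $(z,m),(z',m')\in\mathcal T_n(B)$ and $m_t=m'_t$ for $t>n/2$, then*
$$\|P_n(z,m)-P_n(z',m')\|\le Cn^{-A_0}.$$

*Proof.* The statement is trivial with exponent 0 in place of $A_0$. Assume it, for all $B$, with an exponent $A\in[0,A_0)$. We prove it with exponent $(A+c)\wedge A_0$, where $c>0$ does not depend on $A$. Finitely many repetitions then prove the lemma. We may take $n$ large. We may also test the measures against functions $K$, $|K|\le1$, that depend on the state and finitely many inputs.

*Step 1: two consequences of the hypothesis.* Adding $w$ to $m$ is the same as adding $\pi*w$ to the innovations. Change the first and second halves of $m$ separately. The hypothesis and Lemmas 6.1 and 6.2 show that any two pairs in $\mathcal T_n(B)$ satisfy
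$$\|P_n(z,m)-P_n(z',m')\|\le Cn^{-A}+C|(m-m')1_{t>n/2}|_2.\tag{6.6}$$

Next let $(z,m)\in\mathcal T_n(B)$ and $w=a*y$, where $|y|_2\le\rho\le1$ and $|w1_{t>n/2}|_2\le C\rho n^{-A}$. Then
$$\|P_n(z,m+w)-P_n(z,m)\|\le C\rho n^{-A+\zeta}.\tag{6.7}$$
To see this, put $f(t)=P_n(z,m+tw/\rho)K-P_n(z,m)K$ on $[0,1]$. As in (6.4), $\sum_{i\le n}|w_i|/\rho\le Cn^\gamma$, so $|f|\le Cn^{-A}$ by (6.6). Also $|f^{(s)}|\le C_s$ for every $s$, by Lemma 6.2. Thus $|f'|\le Cn^{-A+\zeta}$ by (6.2), and (6.7) follows on taking $t=\rho$.

*Step 2: balanced sequences.* Put
$$L=\lceil n^{(1+2\gamma)/3}\rceil,\quad J=\lceil n^{(1-\gamma)/3}\rceil,\quad n_0=\lceil n/2\rceil,\quad n_1=n_0+2JL.$$
Then $n^\gamma=o(L)$ and $JL/n=O(n^{-(1-\gamma)/3})$. Call $y$ *balanced* if it is supported in $(n_0,n_1]$ and $\sum_ss^iy_s=0$ for $0\le i<k$.

Let $t>3n/4$. By (A1) and the discrete Taylor formula, $s\mapsto a_{t-s}$ differs on $(n_0,n_1]$ from a polynomial of degree less than $k$ by at most $C(JL/t)^k$. So we can fix $k$ so large that
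$$y\text{ balanced},\quad|y|_1\le Cn\quad\Longrightarrow\quad|(a*y)1_{t>3n/4}|_2\le Cn^{-A_0-1}.\tag{6.8}$$
If the system is restarted at a time $s\ge n_0$, the second half of the remaining horizon lies in $\{t>3n/4\}$. Thus (6.8) controls the tail terms in (6.6) and (6.7).

*Step 3: good times.* Let $Z$ and $Z'$ be the trajectories of the two pairs in the lemma, with the same innovations. For $t\ge n_0$ they have the same $m^t$. Call $t$ *good* if $V(Z_t)=V(Z'_t)=0$ and $|m_i^t|\le M$ for $1\le i\le q$. We claim that, for a large constant $M$ and $e\in\Omega_n(1)$, every interval $\mathcal I\subset(n_0,n_1]$ of length $L$ contains a good time.

Define $\bar V_0=V(z)+V(z')$ and $\bar V_t=(\bar V_{t-1}+\varphi_t)^+$, where
$$\varphi_t=\bar\phi(\xi_t)-\theta+C_\phi(|m_t|-\eta)^++C_\phi(|m'_t|-\eta)^+\ge-b.$$
Then $V(Z_t)\vee V(Z'_t)\le\bar V_t\le Cn^\gamma$ and $\sum_{\mathcal I}\varphi_t\le-\theta L+Cn^\gamma$. Summing the inequality $\bar V_t-\bar V_{t-1}\le\varphi_t+bI(\bar V_t=0)$ shows that $\bar V$ has at least $\theta L/(2b)$ zeros in $\mathcal I$.

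On the other hand, $|m_i^t|\le|m_{t+i}|+|\xi_{t+i}|+C\sum_{l=1}^q|e_{t+l}|$ for $i\le q$. By (6.3), $\sum_{t\in\mathcal I}\sum_{i\le q}|m_i^t|\le CL$. At most $CL/M$ times in $\mathcal I$ therefore violate the second requirement, which proves the claim.

For $1\le i\le J$, let $\tau_i$ be the first good time in $(n_0+2(i-1)L,\ n_0+(2i-1)L]$, or $\infty$ if there is none. This is a stopping time.

*Step 4: one attempt to merge.* For states $z_1,z_2$ with $V=0$, condition (A4) provides a random pair $(x,x')$ in $\mathbb R^q\times\mathbb R^q$ with
$$H^q(z_1;x)=H^q(z_2;x'),$$
such that $x$ and $x'$ lie in a fixed ball and each has a density bounded by a constant. Indeed, draw $z_*$ from $\nu_*$. Then draw $x$ and $x'$ from the conditional laws of $\mathbf G$ given $H^q(z_1;\mathbf G)=z_*$ and given $H^q(z_2;\mathbf G)=z_*$. Both marginals are at most $c_0^{-1}$ times the normal law, and it remains to condition on a large ball. On standard Borel spaces the construction can be made measurable in $(z_1,z_2)$.

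For each $i$ we define random sequences $\varepsilon^i$ and $y^i=y'+y''$. If $\tau_i=\infty$, let $\varepsilon^i=\varepsilon$ and $y'=y''=0$. Otherwise write $\tau=\tau_i$ and $\ell=\lceil L^{1/2}\rceil$, let $\varepsilon^i=\varepsilon$ outside $(\tau,\tau+\ell]$, and proceed as follows.

1. Draw $(x,x')$ for the states $Z_\tau,Z'_\tau$. On $(\tau,\tau+q]$ choose $\varepsilon^i$ so that the inputs equal $x$. This is possible since $a_0\ne0$.

2. Let $d$ equal $x'-x$ on $(\tau,\tau+q]$ and 0 elsewhere. Put $\hat y=\pi*d$, so that $|\hat y|_2\le C$, and put $y'=\hat y1_{s\le\tau+\ell}$.

3. On $(\tau+q,\tau+\ell]$ draw $\varepsilon^i$ from the density proportional to $\prod g(e_s)\wedge\prod g(e_s+\hat y_s)$.

4. Let $y''$ be supported on $(\tau+L/2,\tau+L]$ and equal there to the polynomial of degree less than $k$ that makes $y'+y''$ balanced.

The Gram matrix of the powers of $(s-\tau)/L$ on the last interval, divided by $L$, has a nonsingular limit. So $|y''|_2\le CL^{-1/2}|y'|_1\le CL^{-1/4}$. With Lemma 6.1,
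$$|y^i-\hat y|_2\le CL^{-1/4}+C\ell^{-\delta+\zeta}\le n^{-\delta/8}.\tag{6.9}$$

By the Cauchy–Schwarz inequality, the normalizing constant in item 3 is at least $\frac12\prod h(\hat y_s)^2$, where $h(t)=\int\{g(x)g(x+t)\}^{1/2}dx$. The function $h$ is continuous and positive, and $h(t)\ge1-It^2/8$. Hence $h(t)\ge e^{-Ct^2}$ on bounded sets, and the constant is bounded below.

Let $\mathbb P$ be the law of $\varepsilon$. On $(\tau,\tau+q]$, given the past, both $\varepsilon^i$ and $\varepsilon^i+y'$ have bounded densities supported in a fixed ball, on which $\prod g$ is bounded below. On $(\tau+q,\tau+\ell]$, given also $(x,x')$, both have densities at most $C\prod g$. So the laws of $\varepsilon^i$ and $\varepsilon^i+y'$ have densities $D_i,D_i'\le C$ with respect to $\mathbb P$.

These densities depend only on the coordinates up to $n_0+2iL$, and they have conditional mean 1 given the coordinates up to $n_0+2(i-1)L$. Thus $D_i-1$ and $D_i'-1$ are bounded martingale differences. By Lemma 6.2, adding $y''$ changes the second law by at most $CL^{-1/4}$, and it preserves absolute continuity. Therefore the measures
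$$\mathbb Q=\frac1J\sum_i\mathcal L(\varepsilon^i),\qquad\mathbb Q'=\frac1J\sum_i\mathcal L(\varepsilon^i+y^i)$$
are absolutely continuous with respect to $\mathbb P$, and
$$\|\mathbb P-\mathbb Q\|+\|\mathbb P-\mathbb Q'\|\le C(J^{-1/2}+L^{-1/4}).\tag{6.10}$$
By Lemma 6.3, $P\{\varepsilon^i\notin\Omega_n(1)\}\le Cn^{-A_0}$. By (6.4), there is then a constant $B'$ such that $\Omega=\Omega_n(B')$ has probability $1-O(n^{-A_0})$ under each of $\mathbb P,\mathbb Q,\mathbb Q'$.

*Step 5: the merged trajectories.* Let $\Psi(e)$ and $\Psi'(e)$ be the values of $K$ for the two systems with innovations $e$. Suppose $\tau_i<\infty$. Run the first system with $\varepsilon^i$ and the second with $\varepsilon^i+y^i$. They meet at time $\tau+q$ and stay together until $s=\tau+\ell$. Afterwards their inputs differ by $a*(y^i-\hat y)$, which there equals $a*y^i$.

Condition on everything drawn up to time $s$. The later coordinates of $\varepsilon^i$ are iid with density $g$. By Step 3 and (6.5), except with probability $Cn^{-A_0}$, we have $\tau_i<\infty$ and the restarted first system lies in $\mathcal T_{n-s}(C)$. By (6.8) and (6.9), inequality (6.7) then applies with $\rho=n^{-\delta/8}$. Averaging over $i$,
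$$|\mathbb Q\Psi-\mathbb Q'\Psi'|\le Cn^{-A-\delta/8+\zeta}+Cn^{-A_0}.\tag{6.11}$$

*Step 6: return to the true law.* Let $\Phi$ and $\Phi'$ be the $\mathbb P$-conditional expectations of $\Psi$ and $\Psi'$ given $e_1,\dots,e_{n_1}$. They serve for $\mathbb Q$ and $\mathbb Q'$ too, since no later coordinate was changed. Let $\Theta(e)$ consist of $e_1,\dots,e_{n_0}$ and the moments $\sum_{n_0<s\le n_1}s^ie_s$, $0\le i<k$. Every $y^i$ is balanced, so $\Theta$ has exactly the same law under $\mathbb Q$ and $\mathbb Q'$.

If $e,e'\in\Omega$ and $\Theta(e)=\Theta(e')$, then $(e-e')1_{s\le n_1}$ is balanced and has $\ell^1$ norm at most $Cn$. By (6.5), (6.6) and (6.8), both $\Phi(e)$ and $\Phi'(e)$ are within $Cn^{-A}$ of $\Phi(e')$. Let $\psi$ be the conditional mean of $\Phi$ given $\Theta$ under $\mathbb P(\cdot\mid\Omega)$, taken as a function of $\Theta$ with $|\psi|\le1$. Then
$$|\Phi-\psi|+|\Phi'-\psi|\le Cn^{-A}\quad\text{a.s. on }\Omega.$$
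Since $\mathbb Q\psi=\mathbb Q'\psi$,
$$\mathbb P\Psi-\mathbb P\Psi'=(\mathbb P-\mathbb Q)(\Phi-\psi)-(\mathbb P-\mathbb Q')(\Phi'-\psi)+(\mathbb Q\Psi-\mathbb Q'\Psi').$$
By (6.10) and (6.11), the modulus of the right side is at most
$$Cn^{-A}\big(J^{-1/2}+L^{-1/4}+n^{-\delta/8+\zeta}\big)+Cn^{-A_0}.$$
This is the required improvement. $\square$

Fix a state $z_0$. For finite $\ell\le j\le\infty$ and a real sequence $w$, start the system from $z_0$ at time $-\ell$ with inputs $w_t+\sum_{-j<s\le t}a_{t-s}\varepsilon_s$. Let $\kappa_{\ell,j}(w)$ be the law of its state at time 0. A real argument $u$ stands for the constant sequence, and superscripts denote derivatives in $u$. By Lemmas 6.1 and 6.2, for all real $u$ and all $r$,
$$\|\kappa^{(r)}_{\ell,j}(u)\|\le C_r\ell^{r(\delta+\zeta)}.\tag{6.12}$$

**Lemma 6.5.** *If $\ell\le\ell'\le2\ell\wedge j$ and $\sum_{-\ell'<t\le0}(|w_t|-\eta)^+\le B\ell^\gamma$, then*
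$$\|\kappa_{\ell',j}(w)-\kappa_{\ell,j}(w)\|\le C\ell^{-A_0}.\tag{6.13}$$
*The same bound holds for the joint laws of the state and the later inputs. If $r\delta<A_0$, $|u|\le\eta$ and $\ell\le\ell'\le j$, then*
$$\|\kappa^{(r)}_{\ell',j}(u)-\kappa^{(r)}_{\ell,j}(u)\|\le C\ell^{-A_0+r\delta+\zeta}.\tag{6.14}$$

*Proof.* Move the time origin to $-\ell'$. Let $m$ be $w$ plus the contribution of the earlier innovations, and put $s=\ell'-\ell\le\ell'/2$. By Lemma 6.3 and (6.5), both $(Z_s,m^s)$ and $(z_0,m^s)$ lie in $\mathcal T_\ell(C)$, except with probability $C\ell^{-A_0}$. Condition at time $s$ and apply Lemma 6.4 to get (6.13).

For $\ell'\le2\ell$, (6.14) follows from (6.12), (6.13) and (6.2), used with a derivative of high order. Summation over dyadic scales gives the general case. $\square$

**Proof of Theorem 2.1(a).** Let $\Pi_\ell$ be the law of $(Z_0,X_1,X_2,\dots)$ when the system starts from $z_0$ at time $-\ell$ with input $X+u$. By Lemma 6.5, $\Pi_\ell$ converges in total variation. The map
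$$(z,x_1,x_2,\dots)\mapsto(H(z,x_1+u),x_2,\dots)$$
sends $\Pi_\ell$ to $\Pi_{\ell+1}$, so it preserves the limit. Kolmogorov's extension theorem gives a stationary two-sided sequence $(Z_n,X_n)$ satisfying the recursion.

The spectral density of $X$ is bounded below. So each $\varepsilon_n$ is an $L^2$ limit of finite linear combinations of the $X_t$, and this approximation does not involve $\ell$. The independence of $(\varepsilon_t)_{t>n}$ and $\mathcal F_n$ therefore passes to the limit.

For any stationary solution, $P\{V(Z_{-\ell})>\ell^\gamma\}\to0$. By Lemmas 6.3 and 6.4, the conditional law of $(Z_0,X_1,\dots)$ given $\mathcal F_{-\ell}$ changes by $o(1)$ in mean when $Z_{-\ell}$ is replaced by $z_0$. This proves uniqueness.

The same fact shows that the conditional expectation, given $\bigcap\mathcal F_{-\ell}$, of a bounded function of $(Z_n,X_{n+1},\dots)$ is measurable for the tail field of the innovations, and hence constant. Such functions are dense in $L^1$. So $\bigcap\mathcal F_{-\ell}$ is trivial and the solution is ergodic.

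Finally $\nu_u=\lim_\ell\kappa_{\ell,\infty}(u)$. By (6.14), it is $C^r$ for $r\delta<A_0$, and
$$\|\nu^{(r)}-\kappa^{(r)}_{\ell,\infty}(0)\|\le C\ell^{-A_0+r\delta+\zeta}.\tag{6.15}$$
Here $A_0<\alpha\beta-1$ was arbitrary, and $(p+1)\delta\le\beta<1<A_0$. $\square$

**Proof of Theorem 2.1(b).** Take $a(\omega)=(1-\omega)^{\beta-1}$, so that $1=a_0>a_1>\dots>0$. Choose $g$ as in (A2) with $P\{\varepsilon_0>x\}\sim cx^{-\alpha_0}$ and $Ee^{-2\varepsilon_0}<\infty$. Let the state be the string of inputs received after the last nonpositive one. Conditions (A3) and (A4) hold with $V=0$ and $q=1$.

For even $n$, choose weights $c_1,\dots,c_n$, constant on each half, with $\sum c_s=1$ and $\sum c_sa_{s-1}=0$. They are $O(1/n)$, because the ratio of the sums of $a_{s-1}$ over the two halves tends to $2^{1-\beta}-1\ne1$. Thus $\sum c_sX_s$ is independent of $\varepsilon_1$ and has $L^2$ norm $O(n^{-\delta})$.

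Fix a small $t>0$, and put $M=n^{\beta+t}$ and $\vartheta=n^{\delta-t}$. Let $K=\exp(\mathrm i\vartheta\sum c_sx_s)$ on strings $(x_1,\dots,x_\ell)$ with $n\le\ell<2n$ and $x_1>M$, and $K=0$ elsewhere. By stationarity,
$$\nu_u(K)=\sum_{\ell=n}^{2n-1}E\big[e^{\mathrm i\vartheta(u+\sum c_sX_s)};\,G_\ell\big],$$
where $G_\ell=\{X_0+u\le0,\ X_1+u>M,\ \min_{1\le s\le\ell}X_s+u>0\}$.

We have $Ee^{-v\varepsilon_0}\le1+Cv^2$ for $0\le v\le1$. The variables $R_0=\varepsilon_1-X_1+X_0$ and $R_s=X_s-a_{s-1}\varepsilon_1$ are independent of $\varepsilon_1$ and have coefficients in $[0,1]$, so $Ee^{-R_s}\le C$ for $s\ge0$. On $G_\ell$ we have $\varepsilon_1>M+R_0$. Conversely, for large $n$, $G_\ell$ occurs if $X_0+u\le0$, $\varepsilon_1>M+M^{1/2}$ and $\min_{s\le2n}R_s\ge-\log^2n$. So $G_\ell$ differs from $\{X_0+u\le0,\ \varepsilon_1>M\}$ by an event of probability $o(M^{-\alpha_0})$, uniformly in $\ell$ and $|u|\le\eta$. Hence
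$$\nu_u(K)=nP\{\varepsilon_1>M\}\big(e^{\mathrm i\vartheta u}P\{X_0\le-u\}+o(1)\big).$$
The $r$th difference of this function at 0, with step $1/\vartheta$, has exact order $nM^{-\alpha_0}$. If $\nu_u$ is $C^r$ near 0, the difference is $O(\vartheta^{-r})$. Therefore $r(\delta-t)\le\alpha_0(\beta+t)-1$. Let $t\to0$. $\square$

**Proof of Theorem 3.2.** By Lemma 6.3, $\max_{k\le j}\sum_{i<k}\bar\phi(X_{t-i})\le Cj^\gamma$ except with probability $Cj^{-A_0}$. Apply this with $j,2j,4j,\dots$, and use (A3) with $\phi=\bar\phi-2\theta$. We obtain
$$\sup_tP\{V(Z_t)>Cj^\gamma\}\le Cj^{-A_0}\tag{6.16}$$
for a fixed start, and hence, in the limit, for the stationary solution.

Relabel time $n$ as 0, and take $j$ large. For random numbers or measures, write $U\approx U'$ if the mean squared norm of $U-U'$ is $O(j^{-1-c})$ for some $c>0$. Put $\mu_t=\sum_{s\le-j}a_{t-s}\varepsilon_s$, $\chi_r=\chi_{r,j}(0)$ and $\kappa=\kappa_{j,j}$. By (6.16) and Lemmas 6.3 and 6.4,
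$$\mathcal L(Z_0\mid\mathcal F_{-j})\approx\kappa(\mu).$$

*Step 1: the path $\mu$ may be replaced by the constant $\mu_0$.* We show that, uniformly in $|u|\le\eta/2$,
$$\kappa(u+\mu)\approx\kappa(u+\mu_0).\tag{6.17}$$
Let $\ell=\lceil j^{1/2}\rceil$. When the bounds on $\mu$ in Lemma 6.3 hold, (6.13) applies to both arguments at all dyadic scales between $\ell$ and $j$. So $\kappa$ may be replaced by $\kappa_{\ell,j}$ at a cost $Cj^{-A_0/2}$, and $A_0>1$.

On $(-\ell,0]$, the sequence $\mu-\mu_0$ is a combination of unit steps. The absolute values of its coefficients sum to at most $2\sum_{-\ell<t\le0}|\mu_t-\mu_{t-1}|$. By (A1), $\|\mu_t-\mu_{t-1}\|_2\le Cj^{-1-\delta+\zeta}$ in this range. By Lemmas 6.1 and 6.2, the remaining difference has $L^2$ norm at most
$$C\ell^{1+\delta}j^{-1-\delta+\zeta}\le Cj^{-(1+\delta)/2+\zeta}.$$
This proves (6.17).

Since $E\kappa(u+\mu)=\kappa_{j,\infty}(u)$, the function $E\kappa(u+\mu_0)-\kappa_{j,\infty}(u)$ is $O(j^{-1/2-c})$. Apply (6.2) to it, using (6.12), and then use (6.15). We get
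$$\|E\kappa^{(r)}(\mu_0)-\nu^{(r)}\|\le Cj^{-1/2-c+r\delta},\qquad r\le p.\tag{6.18}$$

*Step 2: powers are replaced by multilinear forms.* For $l\ge j$, let $x_l=a_l\varepsilon_{-l}$ and $\bar x_l=x_lI(|x_l|\le1)$. Put
$$\Sigma_k=\sum_{l\ge j}\bar x_l^k,\qquad\sigma^2=\sum_{l\ge j}a_l^2\le Cj^{-2\delta+\zeta},\qquad\Delta=\sum_{l\ge j}|a_l|^{\alpha\wedge4}\le Cj^{-1-c}.$$
The last bound holds because $(\alpha\wedge4)\beta>2$. We have $|E\Sigma_1|\le C\Delta$, and $\sum E|\bar x_l|^s\le C\Delta$ for $s\ge4$. Rosenthal's inequality gives
$$\|\Sigma_1^i\|_2\le C(\sigma^i+\Delta^{1/2})\quad(i\ge1),\qquad E|\Sigma_k-E\Sigma_k|^s\le C\Delta\quad(k,s\ge2).\tag{6.19}$$
In particular all moments of the $\Sigma_k$ are bounded.

Let $D$ be the event that some $|x_l|$ exceeds 1, so $P(D)\le C\Delta$. For each $l$, $\chi_r$ is affine in $x_l$, with coefficients independent of $x_l$ and bounded in $L^2$. Hence
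$$E[\chi_r^2;D]\le C\sum_lE[1+x_l^2;|x_l|>1]\le C\Delta.$$
The elementary symmetric functions $\bar\chi_r$ of the $\bar x_l$ are polynomials in the $\Sigma_k$, and they equal $\chi_r$ off $D$. Hölder's inequality gives $\bar\chi_r\approx\chi_r$.

Newton's identities state that, as formal power series,
$$e^{t\Sigma_1}=\Big(\sum_r\bar\chi_rt^r\Big)\exp\Big(\sum_{k\ge2}\frac{(-t)^k\Sigma_k}{k}\Big).$$
Compare coefficients and replace each $\Sigma_k$, $k\ge2$, in the last factor by its mean. By Hölder's inequality and (6.19) with $s$ close to 2, we get $\Sigma_1^i/i!\approx\sum_{r\le i}b_{i-r}\chi_r$ for bounded constants $b_i$. Taking expectations shows that we may choose $b_i=E\Sigma_1^i/i!$.

*Step 3: Taylor expansion.* By (6.12) and (6.14) with $\ell=1$, the derivatives of $\kappa$ up to order $p+1$ are bounded on $[-\eta,\eta]$, uniformly in $j$. As $\|\kappa\|=1$ everywhere, the Taylor polynomial of degree $p$ has error at most $C|u|^{p+1}$ for all real $u$. Since $(p+1)\delta>1/2$, (6.19) and Step 2 give
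$$\kappa(\mu_0)\approx\kappa(\Sigma_1)\approx\sum_{i=0}^p\kappa^{(i)}(0)\frac{\Sigma_1^i}{i!}\approx\sum_{r=0}^p\chi_r\sum_{i=r}^pb_{i-r}\kappa^{(i)}(0).$$
Expand $\kappa^{(r)}$ in the same way, using (6.12) on the event $D\cup\{|\mu_0|>\eta\}$, whose probability is $O(j^{-1-c})$. The inner sum then differs from $E\kappa^{(r)}(\mu_0)$ by at most
$$C\big(\sigma^{p+1-r}+\Delta^{1/2}+j^{r\delta-1}\big).$$
Multiply this bound and (6.18) by $\|\chi_r\|_2\le\sigma^r$. It follows that $\kappa(\mu_0)\approx\sum_{r\le p}\chi_r\nu^{(r)}$, which proves (3.2). $\square$

**Proof of Theorem 2.2.** The argument is the standard one for mixingales [McLeish (1975), Hannan (1973)]. We allow $K$ to take values in the unit ball of a Euclidean space; the constants will not depend on its dimension. Put
$$W_n=K(Z_n)-\sum_{r\le p}\nu^{(r)}(K)\chi_{r,0}(n).$$
Since $E(\chi_{r,0}(n)\mid\mathcal F_{n-j})=\chi_{r,j}(n)$, (3.2) gives
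$$\|E(W_n\mid\mathcal F_{n-j})\|_2\le C(1+j)^{-1/2-c},\qquad0\le j\le n.$$
Write $W_n=E(W_n\mid\mathcal F_0)+\sum_{j<n}D_{n,j}$, where
$$D_{n,j}=E(W_n\mid\mathcal F_{n-j})-E(W_n\mid\mathcal F_{n-j-1}).$$
The $D_{n,j}$ are orthogonal in $n$ for fixed $j$, and in $j$ for fixed $n$. For an interval $\mathcal I$ of positive integers, the Cauchy–Schwarz inequality gives
$$\sum_{2^i\le j+1<2^{i+1}}\Big\|\sum_{n\in\mathcal I,\,n>j}D_{n,j}\Big\|_2\le C2^{i/2}|\mathcal I|^{1/2}2^{-i(1/2+c)}.$$
Sum over $i$ and add $\sum_{n\in\mathcal I}\|E(W_n\mid\mathcal F_0)\|_2\le C|\mathcal I|^{1/2}$. This yields
$$E\Big|\sum_{n\in\mathcal I}W_n\Big|^2\le C|\mathcal I|.\tag{6.20}$$

In the stationary case, the same bounds give $W_n=\sum_{j\ge0}D_{n,j}$ and $\sum_j\|D_{0,j}\|_2<\infty$. By dominated convergence in $j$, $S_N(K)$ differs by $o(N^{1/2})$ in $L^2$ from the martingale with increments $\sum_jD_{n+j,j}$. These increments are stationary, ergodic and square integrable, so the martingale central limit theorem applies. $\square$

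**Proof of Theorem 2.3.** We use dyadic chaining, as in Dehling and Taqqu (1989) and Ho and Hsing (1996). Let $\Lambda$ be the image under $T$ of $\sum_{r\le p}|\nu^{(r)}|$. Choose $O(N)$ points such that each complementary open interval has $\Lambda$-measure at most $1/N$. The points and intervals form an ordered partition of $\mathbb R$ into cells.

By monotonicity of indicators, $\sup_x|S_n(x)|$ exceeds the corresponding maximum over initial unions of cells by at most $N^{-1}\sum_{r\le p}\max_{i\le N}|Y_{i,r}|$. This quantity is bounded in $L^2$.

An initial union of cells is a union of dyadic blocks of cells, at most one from each of $O(\log N)$ levels. The same holds for $\{1,\dots,n\}$. The indicators of the blocks of cells at one level form a vector of norm at most 1. So, by (6.20), for each pair of levels the sum of the squared remainders over all rectangles has expectation at most $CN$. Summing over pairs of levels gives
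$$\Big\|\max_{n\le N}\sup_x|S_n(x)|\Big\|_2\le CN^{1/2}\log^2N.$$
The Borel–Cantelli lemma along $N=2^i$ finishes the proof. $\square$

**Proof of Corollary 3.1.** For $1\le r\le p$,
$$|E\chi_{r,0}(0)\chi_{r,0}(n)|\le\Big(\sum_j|a_ja_{j+n}|\Big)^r\le Cn^{-2r\delta+\zeta}.$$
Thus $\sigma_{N,r}^2\le CN^{2-2r\delta+\zeta}$. The dyadic decomposition in time used above gives $Y_{N,r}=o(N^{1-r\delta+\zeta})$ a.s. The assertions now follow from Theorems 2.2 and 2.3 and Remark 2.4. $\square$

**Proof of Theorem 4.1.** Let $Z_0=0$ and $Z_n=X_n-x-b^2/Z_{n-1}$, with the convention $1/0=0$. For $n\ge1$ the $Z_n$ are a.s. nonzero, and they are the pivots of the matrix minus $x$ times the identity. By Sylvester's law of inertia, $\mathcal N_N(x)=\sum_{n\le N}I(Z_n<0)$ a.s.

Under normal input and from any state, $|Z_1|\ge1$ with probability bounded below. On that event $Z_2$ is conditionally normal with variance 1 and bounded mean. So (A3) and (A4) hold with $V=0$ and $q=2$. By (3.1), the limit $\mathcal N(x)$ exists and equals $\nu((-\infty,0))$. Adding $u$ to the input is the same as replacing $x$ by $x-u$, so $\nu_u((-\infty,0))=\mathcal N(x-u)$. Apply Theorems 2.1 and 2.2. $\square$

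**Proof of Theorem 5.1.** By (3.1), $F_N=F+F^{[1]}\bar X_N+o(N^{-\lambda})$ uniformly, and $\bar X_N^2=o(N^{-\lambda})$, both a.s. For $t>0$, put
$$x_\pm=Q(y)-\frac{F^{[1]}(Q(y))}{f(Q(y))}\bar X_N\pm tN^{-\lambda}.$$
Then $F_N(x_\pm)=y\pm tf(Q(y))N^{-\lambda}+o(N^{-\lambda})$ uniformly in $y$. So eventually $x_-\le Q_N(y)\le x_+$ for all $y\in[y_0,y_1]$, and $t$ is arbitrary.

In (4.1) with $v=1$, $U_n$ is $a_0\varepsilon_n$ plus an independent variable. Its stationary distribution function $F_u$ therefore has a positive density and bounded derivatives of all orders, uniformly in $u$. Let $d_h=(F_h-F_0)/h$. Then $|d_h-d_{h/2}|\le Ch$ by Theorem 2.1, and the third derivative in $x$ of this difference is $O(1/h)$. By (6.2) on unit intervals, its first derivative is $O(h^{1/3})$. Summing over $h=\eta2^{-i}$ shows that $F^{[1]}$ is Lipschitz. $\square$
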